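# Exact minimization of submodular functions with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a submodular function on $n$ elements when its evaluation oracle returns arbitrary wrong values on an unknown family of sets. When at most $k$ sets are corrupted, we show that $n^{\Theta(\log k)}$ queries are necessary and sufficient to find one of the $O(k)$ best sets. When every set is corrupted independently with a fixed probability $\rho<1/2$, and the wrong values are fixed in advance, we compute in time $n^{O(\log\log n)}$ a list that contains the exact minimizer. Both the order of the exponent and the threshold $1/2$ are optimal. If the adversary sees the corrupted locations before choosing the instance, the complexity is $n^{\Theta(\log n)}$. These results assume no regularity beyond submodularity. For Lipschitz functions we also obtain the optimal additive error in polynomial time, even with exponentially many outliers.

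## 1 Introduction

De, Khanna, Li and Nikpey [1] asked how well a convex function can be minimized when its values are arbitrarily corrupted on a set of bounded volume. For strongly convex and smooth functions, they gave matching bounds on the achievable distance to the minimizer. They also pointed to two neighboring subjects. One is discrete search with a bounded number of corruptions [2]. The other is reconstruction from randomly located outliers, where for polynomials the noise rate can approach the information-theoretic limit [3, 4]. We treat both kinds of noise for submodular function minimization, the central discrete counterpart of convex minimization.

Without noise the problem is solvable in polynomial time [5]. The standard algorithms evaluate the function along maximal chains of sets. At a constant noise rate, a given chain is free of outliers with exponentially small probability. Repeating a query does not help, and moving to a neighboring set can change the value by any amount. Nor can individual values be corrected, since a strictly submodular function stays submodular under a small change at any set.

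With $k$ outliers, running a standard algorithm on every subcube of codimension at most $k$ takes time $n^{O(k)}$. We know of no better earlier bound, and of no earlier subexponential algorithm at a constant noise rate.

**The model.** Let $f:2^{[n]}\to\mathbb Z$ be submodular, with values of $\mathrm{poly}(n)$ bits and minimizer $S^*$. We can query a function $\hat f$ that equals $f$ outside an unknown family $C$ of *corrupted* sets. The *rank* of $S$ is the number of sets $T$ with $f(T)<f(S)$. The noise parameters are known to the algorithm.

**Our results.** We begin with a bounded number of outliers.

**Theorem 1.1.** *Let $2\le k\le 2^{\sqrt n}$ and $|C|\le k$. In time $n^{O(\log k)}$ one can find*

1. *deterministically, a set $S$ with $\hat f(S)\le\min_{T\notin C}f(T)$;*
2. *with probability $0.9$, a set of rank less than $20k$.*

*Each task requires $n^{\Omega(\log k)}$ queries, even if success probability $1/2$ and rank $20k^2$ are accepted.*

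The algorithm depends only on the local density of the outliers. A constant fraction of all values may therefore be wrong.

**Theorem 1.2.** *Suppose that $C$ contains less than a quarter of every $m$-dimensional subcube. Then a list containing $S^*$ can be computed deterministically in time $n^{O(m)}$. For $4\le m\le\sqrt n$, lists of size $n^{\Omega(m)}$ are necessary.*

For random locations we reach the optimal noise rate.

**Theorem 1.3.** *Fix $0<\rho<1/2$, and let each set belong to $C$ independently with probability $\rho$. With probability $1-o(1)$, a list containing $S^*$ can be computed within the following bounds.*

| | Chosen before $C$ is drawn | List size | Time |
|---|---|---|---|
| (a) | $f$ and the wrong values | $n^{\Theta(\log\log n)}$ | $n^{\Theta(\log\log n)}$ |
| (b) | $f$ only | $n^{\Theta(\log\log n)}$ | $n^{O(\log n)}$ |
| (c) | nothing | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |

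*The lower bounds on the list size hold with unlimited queries. In case (a) the list also contains the best uncorrupted set. At $\rho=1/2$, lists of size $\Omega(2^n)$ are necessary even in case (a).*

A list is thus unavoidable for exact recovery, but a single good set can be selected from it. If outliers only raise values, as when failed evaluations return a large number, then in case (a) the listed set with least $\hat f$ is truly as good as every uncorrupted set. For general outliers, Lemma 4.7 selects a set whose error depends only on the values of $f$ near $S^*$.

Finally, polynomial time suffices for the direct analog of the guarantee in [1].

**Theorem 1.4.** *Suppose that adding one element changes $f$ by at most $L$, and that $C$ is no larger than a Hamming ball of radius $r$, where $1\le r<n/2$. In polynomial time one can find, with probability $0.9$, a set $S$ with $f(S)\le f(S^*)+O(rL)$. No algorithm guarantees error at most $rL$ with probability above $1/2$.*

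**Our techniques.** The marginal values along a chain cannot be recovered. However, deleting elements from a prefix of the chain can only increase later marginals. If the deleted elements lie outside $S^*$, the increased marginals still give a lower bound on $f(S^*)$. So there is a whole interval of acceptable answers, and $m$ deletable elements give $2^m$ ways to land in it.

We do not know which elements lie outside $S^*$. We therefore write a linear constraint for every choice and let a linear program produce the cutting plane. This plane is as deep as the true subgradient, and it is valid for every set not close to the chain. To reach noise rate $1/2$, we replace medians of differences by a decoder for path lengths in a small layered graph.

## 2 Preliminaries

Logarithms are in base 2, and $n$ is sufficiently large. The distance between sets is $|S\triangle T|$. Write $v(S)=\sum_{e\in S}v_e$ and $f(W\mid U)=f(U\cup W)-f(U)$. Submodularity says that $f(W\mid U)$ does not increase as $U$ grows disjointly from $W$. We repeatedly use that if more than half of some numbers lie in an interval, then so does their median.

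Both $f$ and $\hat f$ take integer values in $[-M,M]$, where $M$ is known and $\log M\le\mathrm{poly}(n)$. To construct lists, we first replace $f(S)$ by $2^nf(S)+\sum_{i\in S}2^{i-1}$, and likewise for $\hat f$. This preserves submodularity and $C$, and makes $f$ injective. Ties in the definitions of $S^*$ and of the "$K$ best sets" are broken in this way.

When an ordering of the elements is fixed, we name them $1,\dots,n$ in that order. The *prefixes* are $[0]=\emptyset,[1],\dots,[n]$. We write $U<W$ if all of $U$ precedes all of $W$. The *greedy vector* $x$ is given by $x_e=f(e\mid[e-1])$. The following standard facts [5, 6, 7] are proved in Appendix B.

**Fact 2.1.** *If $U<W$, then $f(W\mid U)\ge x(W)$. In particular $f(S)\ge f(\emptyset)+x(S)$ for all $S$. If $1\ge y_1\ge\dots\ge y_n\ge0$, then $f(\emptyset)+x^\top y\ge\min_jf([j])$.*

**Fact 2.2.** *There is a deterministic polynomial-time procedure that runs for at most $\mathrm{poly}(n)$ rounds. In each round it proposes $y\in[0,1]^n$ and receives a rational reply $v\in[-2M,2M]^n$. Whatever the replies, for every set $S$ there is a round with $v^\top y<v(S)+1$.*

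## 3 Lower bounds

For $R\subseteq[n]$ define
$$f_R(S)=(n+1)\,\mathbf 1[S\not\subseteq R]-|S|,\qquad f_0(S)=n+1-|S|.$$
The function $f_R$ is submodular, because $\mathbf 1[S\not\subseteq R]=\min(1,|S\setminus R|)$. Its unique minimizer is $R$, and it differs from $f_0$ only on subsets of $R$.

**Theorem 3.1.** *The lower bounds in Theorems 1.1 and 1.2 hold.*

*Proof.* Let $s=2\lceil\log k\rceil+5\le9\log k$, and let $j$ be the largest integer with $\binom{s}{\le j}\le k$. For $1\le t\le0.1\log k$ we have
$$\binom{s}{\le t}\le(es/t)^t\le(90e)^{0.1\log k}<k.$$
Hence $j+1>0.1\log k$.

Choose a uniform $s$-set $R$ and take $f=f_R$. Corrupt the subsets of $R$ of size at most $j$ so that they agree with $f_0$. Call the larger subsets of $R$ *hits*. There are at least $2^s-k>20k^2$ hits, and each is better than every other set, under both $f$ and $\hat f$. Both tasks therefore require the output to be a hit.

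Fix the coins of a $Q$-query algorithm and run it on $f_0$. Counting its output, it names at most $Q+1$ sets. Each is a hit with probability at most $(s/n)^{j+1}$. If none is a hit, the run on $\hat f$ is identical and fails. So
$$Q+1\ge\tfrac12(n/s)^{j+1}=n^{\Omega(\log k)}.$$

For Theorem 1.2, take $|R|=m-3$ and corrupt all subsets of $R$, so that $\hat f=f_0$. A list that contains $R$ with probability $1/2$ needs at least $\frac12\binom n{m-3}$ members. $\square$

The second construction, with $|R|=\lfloor\log k\rfloor$, also shows that rank $\Omega(k)$ is unavoidable with unlimited queries.

**Theorem 3.2.** *The lower bounds in Theorem 1.3 hold, even for success probability $1/2$.*

*Proof.* Suppose that the algorithm outputs at most $\ell$ sets.

*Cases (a) and (b).* Let $R$ be a uniform set of size $s=\lfloor\log\log n\rfloor$. Take $f=f_R$, and let the wrong value at $S$ be $-|S|$. The oracle is determined by the family $C\cup2^R$. The law $P_R$ of this family is the law $P$ of $C$ conditioned on $2^R\subseteq C$, so $P_R\le\rho^{-2^s}P$. Under $P$ the list is independent of $R$. The success probability is therefore at most
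$$\rho^{-2^s}\ell\Big/\binom ns\le n^{\log(1/\rho)}\,\ell\Big/\binom ns .$$
This gives $\ell\ge n^{(1-o(1))\log\log n}$.

*Rate $1/2$.* Let $R$ be a uniform subset of $[n]$ and take $f=f_R$. Let the wrong value at $S$ be $(n+1)\mathbf 1[S\subseteq R]-|S|$. The law of $\hat f$ does not depend on $R$, so $\ell\ge2^{n-1}$.

*Case (c).* Split $[n]$ into two nearly equal parts $D,E$. Let $R\subseteq E$ be uniform of size $s=\lfloor\frac12\log n\rfloor$. The families $\{T\cup B:B\subseteq R\}$ for $T\subseteq D$ are disjoint, and each lies in $C$ with probability at least $\rho^{\sqrt n}$. With probability $1-o(1)$ at least one does. In that event the adversary picks such a $T$ uniformly. By symmetry, $T$ is then uniform and independent of $R$.

We place $f_R$ on the subcube $\{S:S\cap D=T\}$, using a device similar to one in [10]. With $c=4(n+1)$, let
$$f(S)=\mathbf 1[S\cap D=T]\,f_R(S\cap E)-c\,(|S\cap D|-|T|)\,|S|+c(n+1)\,|(S\cap D)\triangle T|.$$
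The last term is modular. For two elements of $E$, the second difference of the first term is nonpositive, and that of the middle term is zero. For any other pair, these second differences are at most $c$ and at most $-c$ respectively. So $f$ is submodular. It is positive when $S\cap D\ne T$, so its minimizer is $T\cup R$.

Obtain $\hat f$ by replacing $f_R$ with $f_0$. This changes values only in $C$, and the result depends on $T$ alone. Hence $\ell\ge(\frac12-o(1))\binom{|E|}{s}=n^{\Omega(\log n)}$. $\square$

## 4 An algorithm for adversarially located outliers

### 4.1 Estimating marginals

**Definition 4.1.** An *$m$-window* is a triple $(U,W,X)$ of disjoint sets with $|W|=|X|=m$. Its *cube* is $\{U\cup A\cup B:A\subseteq W,\ B\subseteq X\}$, and its *interval* is
$$I=\big[\,f(W\mid U\cup X),\ f(W\mid U)\,\big].$$
A pair $(a,b)$ is a *valid estimate* for the window if $a\in I$ and $b\in f(U)+I$.

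**Lemma 4.2.** *For all $A\subseteq W$ and $B,B'\subseteq X$,*
$$f(A\mid U\cup B)+f(W\setminus A\mid U\cup A\cup B')\in I.$$

*Proof.* The expression is nonincreasing in $B$ and in $B'$. At $B=B'=\emptyset$ and at $B=B'=X$ it equals the two endpoints of $I$. $\square$

**Lemma 4.3.** *If $C$ contains less than a quarter of every $m$-dimensional subcube, then the following estimate is valid:*
$$a=\operatorname*{med}_{B\subseteq X}\hat f(W\mid U\cup B),\qquad b=\operatorname*{med}_{A\subseteq W}\Big\{\hat f(U\cup A)+\operatorname*{med}_{B\subseteq X}\hat f(W\setminus A\mid U\cup A\cup B)\Big\}.$$

*Proof.* Fix $A$. As $B$ varies, each of $U\cup A\cup B$ and $U\cup W\cup B$ ranges over an $m$-dimensional subcube. So more than half of the terms in the inner median are correct, and that median lies between two true values of $f(W\setminus A\mid U\cup A\cup B)$. Taking $A=\emptyset$ gives $a\in I$.

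By Lemma 4.2, the expression in braces lies in $f(U)+I$ whenever $U\cup A\notin C$. This holds for more than half of the sets $A$. $\square$

### 4.2 The algorithm

> **Algorithm RobustSFM$(m)$.** Start with an empty list $\mathcal L$. For each proposal $y$ of the procedure in Fact 2.2:
>
> 1. Order the elements by decreasing $y_e$.
> 2. Add to $\mathcal L$ every set within distance $2m$ of a prefix.
> 3. For every $m$-window such that $U\cup X<W$ and $U$ is within distance $2m$ of a prefix, compute an estimate $(a,b)$ and form the constraints
> $$v(W)\le a,\qquad v_0+v(U\cup W)\le b.\tag{1}$$
> 4. Maximize $v_0+v^\top y$ over $(v_0,v)\in[-2M,2M]^{n+1}$, subject to this round's constraints. Reply with the $v$ of an optimal vertex, or stop if the program is infeasible.
>
> Return $\mathcal L$.

Each program has $n+1$ variables and $n^{O(m)}$ constraints. The running time and the list size are thus $n^{O(m)}$ on every input.

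**Lemma 4.4.** *Suppose that all estimates in a round are valid. Then*

1. *$(f(\emptyset),x)$ is feasible, where $x$ is the greedy vector of $f$;*
2. *every feasible $(v_0,v)$ satisfies $v_0+v(S)\le f(S)$ for all $S$ at distance more than $2m$ from every prefix.*

*Proof.* We have $|x_e|\le2M$. Since $U\cup X<W$, Fact 2.1 gives
$$a\ge f(W\mid U\cup X)\ge x(W),\qquad b\ge f(U)+f(W\mid U\cup X)\ge f(\emptyset)+x(U\cup W).$$
This proves the first claim.

For the second, note that $S$ omits more than $2m$ elements, because $[n]$ is a prefix. Let $X$ consist of the first $m$ of them, and let $j=\max X$. Since $|S\triangle[j]|=m+|S\setminus[j]|$, we have $|S\setminus[j]|>m$.

Cut $S\setminus[j]$ into consecutive blocks $W_0<\dots<W_t$ of size $m$, leaving fewer than $m$ elements over at the beginning. Define
$$U_0=S\setminus(W_0\cup\dots\cup W_t),\qquad U_i=[\min W_i-1]\setminus X\quad(i\ge1).$$
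The set $U_0$ is within distance $2m$ of $[j]$, and every other $U_i$ is at distance $m$ from a prefix. So all the windows $(U_i,W_i,X)$ appear in Line 3.

Put $S_i=U_0\cup W_0\cup\dots\cup W_i$. The second constraint in (1) gives
$$v_0+v(S_0)\le f(U_0)+f(W_0\mid U_0)=f(S_0).$$
For $i\ge1$ we have $S_{i-1}\subseteq U_i$, because $X$ is disjoint from $S$. The first constraint then gives
$$v(W_i)\le f(W_i\mid U_i)\le f(W_i\mid S_{i-1})=f(S_i)-f(S_{i-1}).$$
Adding these inequalities proves the claim, since $S_t=S$. $\square$

**Theorem 4.5.** *If every estimate computed by RobustSFM is valid, then $S^*\in\mathcal L$.*

*Proof.* Otherwise, in every round $S^*$ is at distance more than $2m$ from all prefixes. Since $f$ is injective and integral, each prefix has value at least $f(S^*)+1$. Lemma 4.4 and Fact 2.1 give
$$v_0+v^\top y\ \ge\ f(\emptyset)+x^\top y\ \ge\ f(S^*)+1\ \ge\ v_0+v(S^*)+1$$
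in every round. This contradicts Fact 2.2. $\square$

Together with Lemma 4.3, this proves the upper bound in Theorem 1.2.

### 4.3 From a list to a single set

The next two lemmas are proved in Appendix C. The first follows the enumeration method of Goemans and Ramakrishnan [8] and of Nägele, Sudakov and Zenklusen [9].

**Lemma 4.6.** *Each of the $K$ best sets is the minimizer of $f$ over some subcube of codimension at most $2\log K$.*

**Lemma 4.7.** *Let $n\ge4m$ and $S^*\in\mathcal L$. There is a rule that queries two $m$-dimensional subcubes for each member of $\mathcal L$ and selects one member $\hat S$. If less than half of each queried subcube is corrupted, then*
$$f(\hat S)-f(S^*)\le2\max_{|S\triangle S^*|\le m}\big(f(S)-f(S^*)\big).$$

*Proof of the upper bound in Theorem 1.1.* Lemma 4.3 applies with $m=\lceil\log k\rceil+3$. Run RobustSFM$(m)$ on every subcube of codimension at most $2\log(20k)$, and merge the lists. This takes time $n^{O(\log k)}$. By Lemma 4.6, the merged list contains the $20k$ best sets. These include the best uncorrupted set, so the member with least $\hat f$ solves the first task.

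Let $\tau$ be the largest true value among the $20k$ best sets. At least $19k$ of them are uncorrupted. Hence the $19k$ members with least $\hat f$ all have $\hat f\le\tau$. A uniformly chosen one is uncorrupted with probability at least $18/19$, and then its rank is less than $20k$. $\square$

## 5 An algorithm for randomly located outliers

The two values in a difference are both uncorrupted with probability $(1-\rho)^2$. The argument of Lemma 4.3 therefore cannot go beyond $\rho=1-1/\sqrt2$. We now construct valid estimates for every $\rho<1/2$. Constants in this section depend on $\rho$.

### 5.1 Decoding path lengths

Consider a graph with a source, two or three layers of $q$ vertices each, and a sink. Consecutive layers are completely joined, the source is joined to the first layer, and the last layer is joined to the sink. A *path* goes from source to sink through one vertex of each layer. Every edge has a true length and a reported length.

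**Lemma 5.1.** *There are a constant $q$, a family of edge sets called sparse, and a constant-time decoder with the following properties.*

1. *A set that contains each edge independently with probability $\rho$ is sparse with probability at least $0.95$.*
2. *Suppose that all true path lengths lie in an interval, and that the reported lengths are correct outside a sparse set. Then the decoder returns a number in that interval.*

*Proof.* Let $\gamma=(1/2-\rho)/2$. Call an edge set *sparse* if it contains

- at most $(1/2-\gamma)q$ of the edges at the source, and likewise at the sink;
- less than half of the edges between any two sets of at least $\gamma q$ vertices in consecutive layers.

By Hoeffding's inequality, the random set fails to be sparse with probability at most $2e^{-2\gamma^2q}+2\cdot4^qe^{-8\gamma^4q^2}$. This is below $0.05$ for large $q$.

We claim that deleting any two sparse sets leaves a path. At least $2\gamma q$ vertices of the first layer remain reachable. Suppose that at least $\gamma q$ vertices of a layer are reachable. Then fewer than $\gamma q$ vertices of the next layer are unreachable, since otherwise the two sparse sets would cover all edges between two large vertex sets. So fewer than $\gamma q$ vertices of the last layer are unreachable. At least $2\gamma q$ of its vertices are still joined to the sink, which proves the claim.

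The decoder returns
$$\min_{Z\text{ sparse}}\ \ \max_{\pi\text{ avoiding }Z}\ (\text{reported length of the path }\pi).$$
Let $Z^*$ be a sparse set containing the errors. The choice $Z=Z^*$ shows that the output is at most the largest true path length. For every sparse $Z$, some path avoids $Z\cup Z^*$ and is reported correctly. So the output is at least the smallest true path length. $\square$

**Lemma 5.2.** *Let $m$ be sufficiently large. For each $m$-window there is an estimator, running in time $2^{O(m)}\mathrm{poly}(n)$, and an event, called being good, such that:*

1. *the event depends only on which sets of the window's cube lie in $C$, and it fails with probability $\exp(-\Omega(2^m))$;*
2. *if the window is good, the estimate is valid for every submodular $f$ and every $\hat f$ that agrees with $f$ outside $C$.*

*Proof.* Let $J=\lfloor(2^m-2)/(2q)\rfloor$. Fix disjoint families $\mathcal A_1,\dots,\mathcal A_J$, each of $q$ nonempty proper subsets of $W$. Fix disjoint families $\mathcal B_1,\mathcal B_1',\dots,\mathcal B_J,\mathcal B_J'$, each of $q$ nonempty subsets of $X$. Write $F(A,B)=f(U\cup A\cup B)$.

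To compute $a$, form for each $i$ a graph with layers $\mathcal B_i,\mathcal A_i,\mathcal B_i'$. The edges of the path through $B,A,B'$ have true lengths
$$-F(\emptyset,B),\qquad F(A,B),\qquad-F(A,B'),\qquad F(W,B').$$
To compute $b$, form for each $i$ a graph with layers $\mathcal A_i,\mathcal B_i'$. The edges of the path through $A,B'$ have true lengths
$$F(A,\emptyset),\qquad-F(A,B'),\qquad F(W,B').$$
By Lemma 4.2, the true path lengths lie in $I$ for the first collection of graphs, and in $f(U)+I$ for the second. Reported lengths are read from $\hat f$. Let $a$ and $b$ be the medians of the decoder's outputs on the two collections.

Call the window good if, in each collection, the edges whose sets lie in $C$ form a sparse set in more than half of the graphs. The estimate is then valid. Within a collection, all edges of all graphs correspond to distinct sets. So the $J$ graphs are independent, and the window fails to be good with probability at most $2e^{-2(0.45)^2J}$. $\square$

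### 5.2 Proof of the upper bounds in Theorem 1.3

Let $m=\lceil3\log\log n\rceil$ and $m'=\lceil2\log n\rceil$. We use the estimator of Lemma 5.2 throughout.

*Case (c).* There are at most $4^n$ windows, and an $m'$-window is bad with probability $\exp(-\Omega(n^2))$. With probability $1-o(1)$ all $m'$-windows are good. RobustSFM$(m')$ then succeeds for every $f$ and every choice of wrong values.

*Case (a).* Let $K=\lceil\log^2n\rceil$. Run RobustSFM$(m)$ on every subcube of codimension at most $2\log K$. This makes at most $Q=n^{O(m)}$ queries on every input.

The windows examined depend on earlier answers, so the union bound needs care. For a fixed window $\omega$, let $E_\omega$ be the event that the algorithm queries some set in its cube. Both $f$ and the wrong values are fixed. The run up to the first such query therefore depends only on the part of $C$ outside the cube. Hence $E_\omega$ is independent of whether $\omega$ is good.

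Each set lies in the cubes of at most $n^{2m}$ windows. Thus
$$\Pr[\text{some examined window is bad}]\le e^{-\Omega(2^m)}\sum_\omega\Pr[E_\omega]\le e^{-\Omega(\log^3n)}\,Q\,n^{2m}=o(1).$$
By Theorem 4.5 and Lemma 4.6, the merged list contains the $K$ best sets with probability $1-o(1)$. All of them are corrupted with probability only $\rho^K=o(1)$.

*Case (b).* First run RobustSFM$(m')$. By case (c), one of the $\mathrm{poly}(n)$ prefixes it generates is within distance $2m'$ of $S^*$. For each generated prefix $Z$, run RobustSFM$(m)$ with one change: Line 3 now uses the windows with
$$U\cup X<W\qquad\text{and}\qquad|(U\cup W)\triangle Z|\le2m'.$$
Output the union of the lists from these second runs. Its size is $n^{O(m)}$, and the time is $n^{O(m')}$.

Consider a $Z$ within distance $2m'$ of $S^*$. Every window used for it has $U\cup W$ within distance $4m'$ of $S^*$. There are $\exp(O(\log^2n))$ such windows, and this family is fixed before $C$ is drawn. With probability $1-o(1)$ all of them are good.

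The proof of Lemma 4.4(1) is unchanged. Suppose that $S^*$ is at distance more than $2m$ from every prefix. Let $X$ be the first $m$ elements outside $S^*$, and let $W$ be the last $m$ elements of $S^*$. As in the proof of Lemma 4.4, we have $X<W$. The window $(S^*\setminus W,W,X)$ is therefore used, and it gives $v_0+v(S^*)\le f(S^*)$. The proof of Theorem 4.5 now applies. $\square$

The union bounds in cases (a) and (c) apply equally to the event that half of a queried subcube is corrupted. So Lemma 4.7 can be used with radius $m$ in case (a), and with radius $m'$ in the other cases.

## 6 A polynomial-time algorithm for Lipschitz functions

*Proof of Theorem 1.4.* We take $L$ to be a positive integer, and we do not perturb $f$ to break ties.

For the lower bound, consider the submodular functions $L\min(|S|,r+1)$ and $L\min(n-|S|,r+1)$. Each equals $(r+1)L$ outside a ball of radius $r$, and the two balls are disjoint. Given the constant oracle, every output has error $(r+1)L$ for at least one of them.

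For the upper bound we may assume $n\ge1000r$, since every set has error at most $nL$. Run the procedure of Fact 2.2. In each round, order the elements by decreasing $y_e$ and split the order into two halves. For each $e$, let $B$ be a uniform $2r$-subset of the half not containing $e$. Reply with the vector whose entry $v_e$ is the median of $\hat f(e\mid[e-1]\triangle B)$ over $O(\log n)$ fresh samples.

The number of choices of $B$ is at least
$$\big(n/(6r)\big)^{2r}\ge10(en/r)^r\ge10|C|,$$
where $e$ in this display is Euler's number. Each corrupted set spoils at most one choice, so a sample is spoiled with probability at most $0.1$.

Let $d_e(B)=|f(e\mid[e-1]\triangle B)-x_e|$. For fixed $B$, the differences inside the absolute value have the same sign throughout the opposite half, by submodularity. Their sum telescopes and has absolute value at most $2|B|L=4rL$. Hence $\sum_e\mathbb E\,d_e\le8rL$.

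By Markov's inequality, a sample is within $10\,\mathbb E\,d_e$ of $x_e$ with probability at least $0.8$. So with probability $0.95$, every round has $\|v-x\|_1\le80rL$. In a round with $v^\top y<v(S^*)+1$, Fact 2.1 gives
$$\min_jf([j])\le f(\emptyset)+x^\top y<f(\emptyset)+x(S^*)+80rL+1\le f(S^*)+80rL+1.$$

Finally, estimate the value of each generated prefix $S$ by a median of $O(\log n)$ samples $\hat f(S\triangle B)$, with $B$ a uniform $2r$-set. With probability $0.95$ all these estimates are within $2rL$. The prefix with the least estimate then has error at most $84rL$. $\square$

## 7 Future directions

Three questions remain open. In case (b) of Theorem 1.3 the list size is optimal, but we do not know whether time $n^{O(\log\log n)}$ is possible. We do not know whether the density $1/4$ in Theorem 1.2 can be raised toward $1/2$. Finally, our lower bound in case (a) uses wrong values below the true ones. If random values are merely erased, polynomial time may suffice.

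## A Other related work

The closest work on noisy submodular minimization concerns errors that are small or can be averaged away. Ito [11] treats zero-mean noise drawn afresh at each query. Blais et al. [12] and El Halabi and Jegelka [13] treat oracles with small additive error. Their guarantees are additive and do not cover persistent errors of arbitrary size.

Hassidim and Singer [14] study maximization under persistent noise, by averaging over the subsets of an auxiliary set. Our set $X$ plays a similar role. Here it must vary with the chain, since we cannot afford any loss in value. Robustly aggregating gradients at nearby points is the idea behind the first algorithm of [1], and Section 6 is a discrete version of it. The decoder in Lemma 5.1 follows the unique-decoding principle that two admissible error patterns cannot together cover all the evidence.

Hamming distance to submodularity is also studied in property testing [15, 16], where the goal is to decide whether a function is close to submodular. We assume closeness and recover the minimizer without reconstructing the function.

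## B Missing proofs from Section 2

*Proof of Fact 2.1.* If $U<W$, submodularity gives
$$f(W\mid U)=\sum_{e\in W}f\big(e\mid U\cup(W\cap[e-1])\big)\ge\sum_{e\in W}x_e.$$
With $y_0=1$ and $y_{n+1}=0$, we have $f(\emptyset)+x^\top y=\sum_{j=0}^n(y_j-y_{j+1})f([j])$. This is a convex combination of prefix values. $\square$

*Proof of Fact 2.2.* The central-cut ellipsoid method [5, Theorem 3.2.1] maintains an ellipsoid containing every point of the initial ball that satisfies all cuts. It reaches volume at most $\varepsilon$ in $\mathrm{poly}(n,\log(1/\varepsilon))$ steps, using numbers of polynomial length.

Start with a ball of radius $n$ containing $[0,1]^n$, and take $\varepsilon<(2nM)^{-n}$. If the center lies outside the cube, cut along a violated facet. Otherwise propose the center $y$ and keep $\{z:v^\top z\le v^\top y\}$. If $v=0$, the conclusion already holds and we stop.

Suppose that $v^\top y\ge v(S)+1$ in every round. Then every point of the cube within $\ell_\infty$ distance $1/(2nM)$ of $\mathbf 1_S$ satisfies all cuts. These points have volume $(2nM)^{-n}>\varepsilon$, a contradiction. $\square$

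## C Missing proofs from Section 4

*Proof of Lemma 4.6.* Let $S$ be one of the $K$ best sets. For $A\subseteq S$, let $\phi(A)$ minimize $f$ over $\{T:A\subseteq T\subseteq S\}$.

The map $\phi$ is monotone. Indeed, for $A\subseteq A'$ we have $f(\phi(A)\cap\phi(A'))\ge f(\phi(A))$. Submodularity then gives $f(\phi(A)\cup\phi(A'))\le f(\phi(A'))$. Since $f$ is injective, $\phi(A)\subseteq\phi(A')$.

Choose an inclusion-minimal $A$ with $\phi(A)=S$. No $e\in A$ lies in $\phi(A\setminus\{e\})$, since that would force $\phi(A\setminus\{e\})=\phi(A)=S$. By monotonicity, $\phi(A')\cap A=A'$ for all $A'\subseteq A$. We obtain $2^{|A|}$ distinct sets of value at most $f(S)$, so $|A|\le\log K$.

Apply the same argument to $T\mapsto f([n]\setminus T)$. It gives a set $B$ disjoint from $S$, with $|B|\le\log K$, such that $S$ is optimal among its supersets avoiding $B$. For $A\subseteq T\subseteq[n]\setminus B$ we conclude that
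$$f(T)\ge f(T\cap S)+f(T\cup S)-f(S)\ge f(S).\qquad\square$$

*Proof of Lemma 4.7.* We use the values without tie-breaking. For each $Z\in\mathcal L$, choose disjoint $m$-sets $X_1,X_2$, either both inside $Z$ or both outside it. Let $\mu_i(Z)$ be the median of $\hat f(Z\triangle B)$ over $B\subseteq X_i$. Select the member $\hat S$ that minimizes $\mu_1+\mu_2$.

Each $\mu_i(Z)$ lies between the least and greatest true values on its subcube. So there are sets $S_i=Z\triangle B_i$ with $B_i\subseteq X_i$ and $f(S_i)\le\mu_i(Z)$. The set $Z$ equals $S_1\cup S_2$ or $S_1\cap S_2$. Submodularity therefore gives $f(Z)+f(S^*)\le\mu_1(Z)+\mu_2(Z)$. Hence
$$f(\hat S)+f(S^*)\le\mu_1(S^*)+\mu_2(S^*)\le2\max_{|S\triangle S^*|\le m}f(S).\qquad\square$$
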